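# Adaptive Estimations for Piecewise Smooth Density Derivatives: Attainable Exponents and a Threshold after the Second Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the $L^p$-risk ($1\le p<\infty$), on a bounded interval, for a density derivative $f^{(d)}$ that is Hölder smooth of order $s$ between break points, at most $k$ of which lie close together. The sample may contain known ordinary smooth noise of order $\beta\ge0$. We assume that $d+\beta>1/2$, that $f$ and $f^{(d)}$ have a known bound, and that $k$ and $s$ lie in bounded ranges.

We give an explicit necessary and sufficient condition for a family of convergence exponents to be attained by one estimator, up to logarithmic factors. It yields the minimax exponent of every class. Adaptation to $(k,s)$ is possible for every $p$ if and only if $d+\beta\le5/2$, which without noise means $d\le2$. We also construct a data-driven estimator with a point-wise oracle inequality. Its exponents are the best possible among estimators that are uniformly point-wise consistent on Hölder balls.

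Two further results concern data without noise. Selecting the level of a linear wavelet estimator from the usual range, even by an oracle, can be polynomially worse at a single jump. On sufficiently large Besov balls with $s\le1/r$, the rates of Cao and Zeng are optimal up to logarithmic factors, which answers their question.

**Keywords** Density derivative · Data-driven · Piecewise Hölder condition · Oracle inequality · Deconvolution · Besov space

**Mathematics Subject Classification** 62G07 · 62G20 · 42C40

## 1 Introduction

The derivatives of a density describe its slopes, modes and curvature, and their jumps mark its kinks. Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$. We wish to recover $g:=f^{(d)}$. To allow for measurement errors, we suppose that the data are $Z_i=X_i+Y_i$. The $Y_i$ are i.i.d., independent of the $X_i$, and have a known characteristic function $\Phi\in C^1(\mathbb R)$. Throughout, for some $\beta\ge0$,

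$$|\Phi(\omega)|\sim(1+|\omega|)^{-\beta},\qquad |\Phi'(\omega)|\lesssim(1+|\omega|)^{-\beta},\qquad \kappa:=d+\beta+\tfrac12>1. \tag{1.1}$$

The main example is the *direct model*, where $Y_i=0$, $\beta=0$ and $d\ge1$. Laplace and gamma errors also satisfy the conditions on $\Phi$.

For densities, Donoho et al. [12] proved that wavelet thresholding is nearly minimax on Besov balls. Wavelet estimators of derivatives were studied by Prakasa Rao [22] and by Liu and Wang [19]. Goldenshluger and Lepski [14] derived global adaptive rates from a point-wise oracle inequality. Cao and Zeng [6] applied this approach to derivatives, by selecting a wavelet level at each point. They left open whether their rates on $B^{s+d}_{r,q}$ are optimal for $s\le1/r$, the range in which $g$ may jump.

A main reason for using such methods is their behaviour on piecewise smooth functions. In direct regression, wavelets do nearly as well as an oracle that knows the break points [11]. Ill-posed problems are less well understood:

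- Müller [20] studied a single jump in a regression derivative.
- Neumann [21] and Goldenshluger, Tsybakov and Zeevi [15] found optimal rates for locating one jump whose size is bounded below.
- Boysen, Bruns and Munk [3] treated a fixed step function.
- Batenkov [1] treated Fourier data, with separated jumps whose sizes are bounded below.
- del Álamo and Munk [8] found the $L^p$ rates, up to logarithms, for bounded functions of bounded variation.

This paper determines the minimax exponents, and all simultaneously attainable exponents, when jumps may collide and may be arbitrarily small. On Besov balls, the order $d$ only changes $1$ into $2d+1$ in the rates. On piecewise smooth classes it changes which methods work. In the direct model, level selection is already suboptimal for $d=1$. A different point-wise rule repairs this for $d=1,2$. For $d\ge3$, point-wise adaptivity and global minimaxity are in general incompatible.

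### 1.1 Wavelets and Function Spaces

Fix $p\in[1,\infty)$, numbers $M,\Delta>0$, and integers $t,\bar k\ge2$ and $\nu>\kappa+1$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and $f$, and $A\sim B$ if also $B\lesssim A$. The sample size is always assumed large. The symbols $\wedge$ and $\vee$ denote minimum and maximum. For an interval $I$, put $\|v\|_I:=\sup_I|v|$, and let $3I$ be the concentric interval of three times the length.

Let $\varphi,\psi\in C^\nu$ be compactly supported Daubechies scaling and wavelet functions, with $\psi$ orthogonal to polynomials of degree at most $\nu$. Put $\psi_{-1,l}:=\varphi(\cdot-l)$ and $\psi_{jl}:=2^{j/2}\psi(2^j\cdot-l)$ for $j\ge0$. These functions form an orthonormal basis of $L^2(\mathbb R)$ [16].

For $s>0$, let $[s]$ be the largest integer strictly below $s$, and set

$$\|v\|_{C^s(I)}:=\max_{l\le[s]}\|v^{(l)}\|_I+\sup_{x\ne y\in I}\frac{|v^{([s])}(x)-v^{([s])}(y)|}{|x-y|^{s-[s]}}.$$

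If $h\le1$ and $\|v^{(l)}\|_I\lesssim h^{s-l}$ for $l\le[s]+1$, then $\|v\|_{C^s(I)}\lesssim1$.

Let $\mathcal D$ be the set of densities with $|f|\le M$ and $|f^{(d)}|\le M$, the derivative being taken in the distributional sense. For $0\le k\le\bar k$ and $0<s\le t$, the class $\mathcal F_k(s)$ consists of those $f\in\mathcal D$ for which there is a set $\Xi$ of *break points* such that

- every interval of length $\Delta$ contains at most $k$ points of $\Xi$;
- $\|f^{(d)}\|_{C^s(I)}\le M$ on each component $I$ of $\mathbb R\setminus\Xi$.

Thus $\mathcal F_0(s)$ is a Hölder ball, $\mathcal F_1(s)$ allows separated break points, and $k\ge2$ allows collisions. The maximal risk over a class $\mathcal F$ is

$$\mathcal R_n(\hat g,\mathcal F):=\sup_{f\in\mathcal F}E\int_0^1|\hat g-f^{(d)}|^p.$$

We use the following standard facts on Besov spaces, for $r,q\in[1,\infty]$ and an integer $m>s$ (see [9, 16]).

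**(B1)** If $\|v\|_{B^s_{r,q}}\lesssim1$, then for each $j\ge0$ one can write $v=v_0+v_1$ with $\|v_0\|_r+2^{-jm}\|v_1^{(m)}\|_r\lesssim2^{-js}$.

**(B2)** $\|v\|_{B^s_{r,q}}\lesssim\|v\|_r^{1-s/m}(\|v\|_r+\|v^{(m)}\|_r)^{s/m}$.

**(B3)** $\|v^{(d)}\|_{B^s_{r,q}}\lesssim\|v\|_{B^{s+d}_{r,q}}$, and $B^s_{r,q}\hookrightarrow B^{s-1/r}_{\infty,\infty}$ when $s>1/r$.

Finally, we need a seminorm that measures what the data can detect. Let $\mathcal T(I)$ be the set of $\phi\in C^\nu(\mathbb R)$ that vanish outside $I$ and satisfy $\|\phi^{(l)}\|_\infty\le|I|^{-l}$ for $0\le l\le\nu$. For an interval $W$, define

$$\|v\|_{*,W}:=\sup_{I\subset W}\ \sup_{\phi\in\mathcal T(I)}|I|^{\kappa-1}\Big|\int v\phi\Big|,$$

where $I$ runs over subintervals. Since $\kappa>1$,

$$\|v\|_{*,W}\le|W|^{\kappa-1}\int_W|v|. \tag{1.2}$$

### 1.2 Our Results

For $N\ge1$ and integers $0\le j_1\le\dots\le j_N<s$, put

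$$\mu_i:=\sum_{l\le i}(j_l+1),\qquad m_0:=\frac1p,\qquad m_i:=\mu_i\wedge\kappa\quad(i\ge1).$$

Minimizing over these finitely many sequences, define

$$\sigma_N(s):=\min\ (s+m_N)\prod_{i=1}^N\frac{j_i+m_{i-1}}{j_i+m_i},\qquad \theta_N(s):=\frac{s\wedge\sigma_N(s)}{2s+2\kappa}. \tag{1.3}$$

For $N\in\{-1,0\}$, set $\sigma_N(s):=s+1/p$, so that $\theta_N(s)=s/(2s+2\kappa)$. By Lemma 2.1 below, for all $N\ge\kappa$ the exponent $\theta_N(s)$ equals

$$\theta_\infty(s):=\frac{s}{2s+2\kappa}\wedge\frac1{2\kappa p}.$$

The first theorem describes every family of exponents that one estimator can attain.

**Theorem 1.1** *Let $\Gamma\subset\{0,\dots,\bar k\}\times(0,t]$ and $\rho:\Gamma\to(0,\infty)$. Under (1.1), the following are equivalent.*

*(a) Some estimator satisfies $\mathcal R_n(\hat g,\mathcal F_k(s))\le n^{-p\rho(k,s)+o(1)}$ for every $(k,s)\in\Gamma$.*

*(b) For all $(k,s),(k',s')\in\Gamma$, not necessarily distinct,*

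$$\rho(k,s)\wedge\rho(k',s')\le\theta_{k+k'-1}(s\wedge s').$$

*(c) Some estimator satisfies $\mathcal R_n(\hat g,\mathcal F_k(s))\lesssim(\ln n/n)^{p\rho(k,s)}$ for every $(k,s)\in\Gamma$.*

**Remark 1.1** Put $n_*:=n$ if $\kappa\notin\mathbb N$, as in the direct model, and $n_*:=n\ln n$ otherwise. For a single class, the proof gives

$$n_*^{-p\theta_{2k-1}(s)}\lesssim\inf_{\hat g}\mathcal R_n(\hat g,\mathcal F_k(s))\lesssim(\ln n/n)^{p\theta_{2k-1}(s)}.$$

Hence the minimax exponent of $\mathcal F_k(s)$ is $\theta_{2k-1}(s)$.

**Remark 1.2** In (1.3), two competing derivatives differ mainly on $N$ short adjacent intervals, and the difference has degree $j_i$ on the $i$th. The choice $N=1$, $j_1=0$ gives the change-point rate of [15, 21]. The number $2k-1$ also appears for colliding point masses [2, 17]. Here, however, the least favourable intervals can have lengths of different polynomial orders. For instance, $(0,0,1)$ gives a smaller value than $(0,0,0)$ when $\kappa\ge4$ and $s>6$. The idea of studying adaptation through pairs of classes comes from work on linear functionals [4, 5].

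Next we define a data-driven estimator that uses none of $k$, $s$ and $\Delta$. Put

$$\varepsilon:=\sqrt{\ln n/n},\qquad\tau_n(j):=\varepsilon2^{j\kappa},\qquad\mathcal H:=\{j\ge0:\tau_n(j)\le1\},\qquad j^*:=\max\mathcal H.$$

As in [10], the coefficient $\gamma_{jl}:=\int g\psi_{jl}$ has the unbiased estimator $n^{-1}\sum_iK_{jl}(Z_i)$, where

$$K_{jl}(z):=\frac1{2\pi}\int e^{i\omega z}\,\frac{(-i\omega)^d\psi_{jl}^{ft}(\omega)}{\Phi(\omega)}\,d\omega,\qquad v^{ft}(\omega):=\int v(x)e^{-i\omega x}dx.$$

Let $\hat\gamma_{jl}$ be this average, rounded down to a multiple of $1/n$. Define the pilot estimator

$$\tilde g:=\sum_{j=-1}^{j^*}\sum_l\hat\gamma_{jl}\psi_{jl},$$

keeping only the wavelets whose supports meet $[-1,2]$. Because of the rounding, $\tilde g$ takes countably many values. Every choice made below as a function of $\tilde g$ is therefore measurable.

For $x\in[0,1)$, let $I_j(x)$ be the half-open dyadic interval of length $2^{-j}$ containing $x$, and let $W_j(x):=3I_j(x)$. A window $W$ is *accepted* if some right-continuous piecewise polynomial $S_W$, of degree at most $t$ and with at most one knot, satisfies

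$$\|\tilde g-S_W\|_{*,W}\le(\lambda+1)\varepsilon.$$

Here $\lambda$ is the constant of Lemma 2.3, and $S_W$ may jump at its knot. Fix one such $S_W$ for each accepted window, and set

$$\hat j(x):=\min\{j\in\mathcal H:W_j(x)\text{ is accepted}\},\qquad \hat g_n(x):=(-M)\vee\big(S_{W_{\hat j(x)}(x)}(x)\wedge M\big). \tag{1.4}$$

If no window is accepted, put $\hat g_n(x):=0$. Multiscale residual constraints and the choice of a largest fitting window are known devices [7, 8, 23]. The feature that matters here is that each fit may use one knot and no more.

The bias terms are

$$B_j(x):=\inf_{\deg P\le t}\Big\{|g(x)-P(x)|+2^j\int_{W_j(x)}|g-P|\Big\},\qquad B_j^*(x):=\sup_{j'\ge j}B_{j'}(x).$$

**Theorem 1.2** *Under (1.1), the estimator (1.4) has the following properties.*

*(i) For every $f\in\mathcal D$, with probability $1-O(n^{-p})$,*

$$|\hat g_n(x)-g(x)|\lesssim\inf_{j\ge0}\{B_j^*(x)+\tau_n(j)\}\quad\text{for all }x\in[0,1).$$

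*(ii) Let $f\in\mathcal D$, $0<s\le t$ and $x\in[0,1)$. If $\|g\|_{C^s(I)}\le M$ on an interval $I$ of fixed length centred at $x$, then*

$$E|\hat g_n(x)-g(x)|^p\lesssim(\ln n/n)^{sp/(2s+2\kappa)}.$$

*(iii) For $0<s\le t$,*

$$\mathcal R_n(\hat g_n,\mathcal F_k(s))\lesssim\begin{cases}(\ln n/n)^{p\theta_{2k-1}(s)},&k=0,1,\\ (\ln n/n)^{p\theta_\infty(s)},&k\ge2.\end{cases}$$

The next theorem locates the threshold. It also shows that the exponents in (iii) cannot be improved without giving up (ii).

**Theorem 1.3** *Assume (1.1).*

*(i) If $d+\beta\le5/2$, then $\hat g_n$ attains the minimax exponent of every $\mathcal F_k(s)$.*

*(ii) If $d+\beta>5/2$, then for each $s\in(0,t]$ there is $s'\in(0,s)$ with the following property. For every $p>1+1/s'$, no estimator attains the minimax exponents of both $\mathcal F_2(s)$ and $\mathcal F_0(s')$.*

*(iii) Let $\hat g$ be any estimator such that, for every $s'\in(0,1]$,*

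$$\sup_{x\in[0,1)}\ \sup_{f\in\mathcal F_0(s')}E|\hat g(x)-g(x)|^p\to0.$$

*Then $\mathcal R_n(\hat g,\mathcal F_k(s))\ge n^{-p\theta_\infty(s)-o(1)}$ for all $k\ge2$ and $s\in(0,t]$.*

**Remark 1.3** By these results and Lemma 2.1, the consistency required in (iii) costs a power of $n$ on $\mathcal F_k(s)$ exactly when

$$3\le2k-1<\kappa\quad\text{and}\quad p>\frac1\kappa+\frac1s.$$

This includes the mean integrated squared error in the direct model with $d\ge3$, $k=2$ and $s\ge1$.

We now compare (1.4) with level selection. In the direct model, let

$$\hat g_j^{\rm lin}:=\sum_l\Big(\frac{(-1)^d}n\sum_{i=1}^n\varphi_{jl}^{(d)}(X_i)\Big)\varphi_{jl},\qquad\varphi_{jl}:=2^{j/2}\varphi(2^j\cdot-l).$$

Here $\varphi\in C^d$ may be any scaling function whose derivatives of orders $0,\dots,d$ decay rapidly. The estimator of [6] equals $\hat g_j^{\rm lin}(x)$ for a level $j\in\mathcal H$ that depends on $x$ and the data.

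**Theorem 1.4** *In the direct model with $d\ge1$, there is a fixed density, belonging to $\mathcal F_1(s)$ for all $s\in(0,t]$, for which*

$$E\int_0^1\min_{j\in\mathcal H}|\hat g_j^{\rm lin}(x)-g(x)|^p\,dx\gtrsim(\ln n/n)^{1/(2d+1)}.$$

**Remark 1.4** The rate of $\hat g_n$ on $\mathcal F_1(s)$ is polynomially faster than this whenever $p>1/\kappa+1/s$. For $d=1$, $p=2$ and $1\le s\le t$, it is $(\ln n/n)^{(s+1)/(2s+3)}$, against $(\ln n/n)^{1/3}$. In this example the logarithm is necessary: an estimator with this rate at $s$ has risk $\gtrsim(\ln n/n)^{(s'+1)/(2s'+3)}$ on $\mathcal F_1(s')$ for every $s'\in[1,s)$.

Finally, let $\mathcal B$ be the set of $f\in\mathcal D$ supported in $[0,1]$ with $\|f\|_{B^{s+d}_{r,q}}\le M$. Up to a rescaling of the support, this is the class of [6]. Put $p_c:=r+sr/\kappa$ and

$$\vartheta:=\begin{cases}\dfrac s{2s+2\kappa},&p\le p_c,\\[2mm]\dfrac{sr}{2\kappa p},&p>p_c,\ s\le1/r,\\[2mm]\dfrac{s-1/r+1/p}{2(s-1/r)+2\kappa},&p>p_c,\ s>1/r.\end{cases}$$

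**Theorem 1.5** *Assume (1.1), $0<s\le t$ and $r,q\in[1,\infty]$. Then $\mathcal R_n(\hat g_n,\mathcal B)\lesssim(\ln n/n)^{p\vartheta}$, with an extra factor $\ln n$ when $p=p_c$. In the direct model, if $s\le1/r$ and $M$ is large enough, then*

$$\inf_{\hat g}\mathcal R_n(\hat g,\mathcal B)\gtrsim\begin{cases}n^{-p\vartheta},&p\le p_c,\\(\ln n/n)^{p\vartheta},&p>p_c.\end{cases}$$

**Remark 1.5** Thus $\hat g_n$ keeps the exponents of [6, Theorems 1.3–1.4], and the question in [6, Remark 1.4] has a positive answer. This lower bound uses a standard construction; for $d=0$, compare [14, 18]. We do not determine the exact logarithmic factors in Theorem 1.1 in general, and we do not address the computation of the estimators.

## 2 Some Lemmas and Propositions

We start with elementary facts about the exponents and about polynomials.

**Lemma 2.1** *The number $\sigma_N(s)$ is non-increasing in $N$. For $N\ge1$, one has $p\sigma_N(s)\ge1+s/\kappa$, with equality if and only if $N\ge\kappa$.*

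*Proof* Note that $m_0\le m_1\le\cdots$. Extend a sequence by $j:=j_N$, or by $j:=0$ if $N=0$. This multiplies the expression in (1.3) by

$$\frac{(s+m_{N+1})(j+m_N)}{(s+m_N)(j+m_{N+1})}\le1,$$

since $j<s$. This proves the monotonicity.

The $i$th factor of the product in (1.3) is at least $m_{i-1}/m_i$. Hence $p$ times the expression is at least $1+s/m_N\ge1+s/\kappa$. Equality requires $m_N=\kappa$, and $j_i=0$ whenever $m_i>m_{i-1}$. The latter condition forces $m_i\le i$ for $i\ge1$, so $N\ge\kappa$. Conversely, if $N\ge\kappa$, the zero sequence gives equality. □

**Lemma 2.2** *For polynomials $P,Q$ of bounded degree and a bounded interval $I$, the following hold.*

*(i) $\|P\|_I\sim|I|^{-1}\int_I|P|$, $\ \|PQ\|_I\sim\|P\|_I\|Q\|_I$ and $\|P'\|_I\lesssim|I|^{-1}\|P\|_I$. Also $\|P\|_{I'}\lesssim\|P\|_I$ if $I'\supset I$ and $|I'|\lesssim|I|$.*

*(ii) $\|P\|_I\lesssim|I|^{-\kappa}\|P\|_{*,I}$.*

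*(iii) Let the core $I^\circ$ be $I$ with a portion of length $\eta|I|$ removed from each end. If $\eta\in(0,1/4)$ is a small enough constant and $P\ge0$ on $I^\circ$, then $\int_IP\ge\frac12\int_I|P|$.*

*Proof* Rescale $I$ to $[0,1]$. Then (i) and (ii) follow from the equivalence of norms and the compactness of spheres in finite dimension. For (iii), part (i) gives $\int_{I\setminus I^\circ}|P|\le\frac14\int_I|P|$ when $\eta$ is small. □

The next lemma controls the pilot estimator.

**Lemma 2.3** *There is a constant $\lambda$ such that, uniformly over $\mathcal D$, the event*

$$\Omega_n:=\{\|\tilde g-g\|_{*,[-1,2]}\le\lambda\varepsilon\}$$

*has probability $1-O(n^{-p})$.*

*Proof* By (1.1) and $\nu>\kappa+1$, one has $\|K_{jl}\|_\infty\lesssim2^{j\kappa}$ and $\|K_{jl}\|_2\lesssim2^{j(\kappa-1/2)}$. The density of $Z_1$ is at most $M$, and $\varepsilon2^{j/2}\le1$ for $j\le j^*$. Bernstein's inequality [16] and a union bound over $O(n)$ coefficients give, for a large constant $C$,

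$$|\hat\gamma_{jl}-\gamma_{jl}|\le C\varepsilon2^{j(\kappa-1/2)}$$

for all retained coefficients, with probability $1-O(n^{-p})$. For $j>j^*$ the same bound holds with $\hat\gamma_{jl}:=0$, because $|\gamma_{jl}|\lesssim2^{-j/2}$ and $\tau_n(j)>1$.

Let $\phi\in\mathcal T(I)$ with $I\subset[-1,2]$ and $|I|=T$. Compact support and vanishing moments give

$$\sum_l|\langle\phi,\psi_{jl}\rangle|\lesssim T2^{j/2}\big(1\wedge(2^jT)^{-\nu}\big).$$

Expanding $\phi$ in the wavelet basis, we obtain

$$\Big|\int(\tilde g-g)\phi\Big|\lesssim\varepsilon T\sum_{j\ge-1}2^{j\kappa}\big(1\wedge(2^jT)^{-\nu}\big)\lesssim\varepsilon T^{1-\kappa}.\qquad\square$$

The following proposition is the main tool for the upper bounds. Its proof tests $u$ against a polynomial that follows the sign changes of $u$. On each piece, Taylor terms that are too small to matter are discarded first. This limits the degree, and hence the growth, of the test polynomial.

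**Proposition 2.1** *Let $|I|=h\le1/2$, $W=3I$ and $0<s\le t$. Let $u$ be a piecewise polynomial on $W$ of degree at most $t$, with at most $N+1$ knots. Suppose that $u$ and all its derivatives are bounded by $C_0$ between the knots, and that $\|u\|_{*,W}\le C_0h^{s+\kappa}$. Then*

$$\int_I|u|^p\lesssim h^{p\sigma_N(s)},$$

*with a constant independent of $u$, $h$ and $s$.*

*Proof* Let $J_1$ be a piece meeting $I$, and put $w_1:=|J_1|$ and $a:=\|u\|_{J_1}$. It suffices to show that $a^pw_1\lesssim h^{p\sigma_N(s)}$. If $w_1\ge h/4$, Lemma 2.2(ii) gives $a^pw_1\lesssim h^{sp+1}$, which is enough because $\sigma_N(s)\le s+1/p$.

So assume that $w_1<h/4$ and $a>0$. Then $J_1$ is an *inner* piece, meaning that both its endpoints are knots. Translate so that $0\in J_1\cap I$. List the inner pieces $J$ with $\operatorname{diam}(J\cup J_1)\le h$ as $J_1,\dots,J_L$, in such a way that the numbers $w_i:=\operatorname{diam}(J_i\cup J_1)$ are non-decreasing. Then $L\le N$ and $J_i\subset[-w_i,w_i]$.

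*Step 1: choice of degrees.* Let $c_0\le1/C_0$ be a small constant. No implied constant in Steps 1 and 2 depends on $c_0$. Define

$$G(y):=\prod_{i=1}^L(1\vee y/w_i)^{j_i+1},\qquad A(y):=\frac{c_0a}{G(y)},$$

where $j_i$ is the largest $j\in\{0,\dots,t\}$ with $A(w_i)\le w_i^j$. This is a valid recursion, since $A(w_i)\le1$ and $A(w_i)$ depends only on $j_1,\dots,j_{i-1}$.

Let $P_i$ be the Taylor polynomial of $u$ of degree $j_i$ at the midpoint of $J_i$. Either $j_i=t$ and $P_i=u$ on $J_i$, or $w_i^{j_i+1}<A(w_i)$. In both cases,

$$\|u-P_i\|_{J_i}\lesssim A(w_i). \tag{2.1}$$

In particular, $\|P_1\|_{J_1}\ge a/2$ for small $c_0$.

*Step 2: a test function.* We claim that, for small $c_0$,

$$A(T)\,T^\kappa\le h^{s+\kappa}\qquad(w_1\le T\le h). \tag{2.2}$$

Let $I_T\subset W\cap[-2T,2T]$ be the $T/4$-neighbourhood of $J_1$. On each side of $J_1$, the knots cut $I_T$ into at most $N+1$ intervals. Choose a longest one on each side, and call them $I_-$ and $I_+$. Their lengths are $\gtrsim T$. The region between them is a union of listed pieces $J_i$, $i\in\mathcal I$, with $1\in\mathcal I$.

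We construct a polynomial $Q$ such that $QP_i\ge0$ on $J_i^\circ$ for all $i\in\mathcal I$. First put a zero at each sign change of $P_i$ inside $J_i^\circ$. For $i\ne1$, put one more zero at the end of $J_i^\circ$ nearest to $J_1$, if this is needed to match the sign on the neighbouring core. Then choose the overall sign and normalize so that $\|Q\|_{J_1}=1$. The polynomial $Q$ has at most $j_1$ zeros in $J_1$, and at most $j_i+1$ in each other $J_i$.

A zero $z$ in the closed core of $J_i$ satisfies $|z|\le w_i$ and $\sup_{x\in J_1}|x-z|\ge\eta w_i$. The product estimate in Lemma 2.2(i) therefore gives

$$\|Q\|_{[-2y,2y]}\lesssim\frac{w_1G(y)}y\qquad(y\ge w_1). \tag{2.3}$$

By Lemma 2.2, $\int_{J_i}P_iQ\ge0$ for all $i\in\mathcal I$, and $\int_{J_1}P_1Q\gtrsim aw_1$. By (2.1) and (2.3),

$$\int_{J_i}|(u-P_i)Q|\lesssim w_1A(w_i)G(w_i)=c_0aw_1.$$

Hence, for small $c_0$,

$$\sum_{i\in\mathcal I}\int_{J_i}uQ\gtrsim aw_1. \tag{2.4}$$

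Take a smooth $\chi$ that equals $1$ between $I_-$ and $I_+$, vanishes beyond them, and satisfies $\|\chi^{(l)}\|_\infty\lesssim T^{-l}$ for $l\le\nu$. By (2.3) and Lemma 2.2(i), $Q\chi$ is $O(w_1G(T)/T)$ times an element of $\mathcal T(I_T)$. Thus

$$\Big|\int uQ\chi\Big|\lesssim w_1G(T)\,h^{s+\kappa}T^{-\kappa}.$$

The integrals of $uQ\chi$ over $I_\pm$ obey the same bound, because $\|u\|_{I_\pm}\lesssim h^{s+\kappa}T^{-\kappa}$ by Lemma 2.2(ii). Comparing with (2.4), we get $aT^\kappa/G(T)\lesssim h^{s+\kappa}$. This gives (2.2) for small $c_0$.

*Step 3: the exponent.* Put $w_{L+1}:=h$ and $\mu_0:=0$, and form $\mu_i,m_i$ from $j_1,\dots,j_L$ as in Sect. 1.2. The function $A(y)y^{\mu_i}$ is constant on $[w_i,w_{i+1}]$. Write $A(w_i)=w_i^{\alpha_i}$. Then $\alpha_i\ge j_i$, and both sequences are non-decreasing.

If $\alpha_1\ge s$, then $a^pw_1\lesssim h^{sp+1}$ and we are done. Otherwise, let $e$ be the largest $i\le L$ with $\alpha_i<s$ and $\mu_{i-1}<\kappa$. Then

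$$w_i^{\alpha_i+m_i}=w_{i+1}^{\alpha_{i+1}+m_i}\quad(1\le i<e),\qquad w_e^{\alpha_e+m_e}\le h^{s+m_e}. \tag{2.5}$$

The equalities hold because $m_i=\mu_i$ for $1\le i<e$. If $\mu_e\ge\kappa$, the inequality is (2.2) at $T=w_e$. If $\mu_e<\kappa$, its left side equals $A(w_{e+1})w_{e+1}^{m_e}$. In that case $A(w_{e+1})\le h^s$: for $e<L$ because $\alpha_{e+1}\ge s$, and for $e=L$ by (2.2).

Taking logarithms in (2.5), we find $c_0aw_1^{1/p}=w_1^{\alpha_1+m_0}\le h^{\sigma}$, where

$$\sigma:=(s+m_e)\prod_{i=1}^e\frac{\alpha_i+m_{i-1}}{\alpha_i+m_i}.$$

Each factor is non-decreasing in $\alpha_i$, and $j_i\le\alpha_i<s$ for $i\le e$. Hence $\sigma\ge\sigma_e(s)\ge\sigma_N(s)$. □

We turn to the lower bounds. Let $\bar f$ be a Cauchy density whose scale is so large that its derivatives of orders $0,\dots,d+t$ are bounded by $M/6$. Put

$$\|V\|_{-\beta}^2:=\int|V^{ft}(\omega)|^2(1+|\omega|)^{-2\beta}d\omega.$$

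The next lemma combines arguments of Fan [13] and of Brown and Low [4].

**Lemma 2.4** *Let $f_0,f_1\in\mathcal D$ be at least $\bar f/2$, and let $V:=f_1-f_0$ be supported in $[1/4,3/4]$. The $\chi^2$-divergence between the two laws of $Z_1$ is $\lesssim\|V\|_{-\beta}^2$.*

*Suppose that this divergence is at most $z/n$. Let $\|\cdot\|$ be the norm of $L^p[0,1]$ or the absolute value at a point. Put $g_i:=f_i^{(d)}$, $\delta:=\|g_1-g_0\|>0$ and $R_i:=E_i\|\hat g-g_i\|^p$. Then*

$$R_1\ge(\delta/2)^p\Big\{1-\big[e^zR_0(2/\delta)^p\big]^{1/2}\Big\}. \tag{2.6}$$

*In particular, $R_0+R_1\gtrsim\delta^p$ when $z\le1$.*

*Proof* Let $P_Y$ be the law of $Y_1$. Under $f_0$, the density of $Z_1$ is $\gtrsim(1+x^2)^{-1}$. By Plancherel's theorem and (1.1), the divergence is at most a constant times

$$\int(1+x^2)(V*P_Y)^2dx\lesssim\|V\|_{-\beta}^2+\|xV\|_{-\beta}^2.$$

On $[1/4,3/4]$, the function $x$ agrees with a fixed element of $C_c^\infty$. Multiplication by such an element is bounded on the Sobolev space $H^{-\beta}$. This proves the first claim.

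Let $F:=\{\|\hat g-g_0\|\ge\delta/2\}$. The Cauchy–Schwarz and Markov inequalities give

$$P_1(F)^2\le e^zP_0(F)\le e^zR_0(2/\delta)^p.$$

Outside $F$ one has $\|\hat g-g_1\|\ge\delta/2$, and (2.6) follows. □

**Lemma 2.5** *Fix a non-zero $\xi\in C_c^\infty(0,1)$ orthogonal to polynomials of degree at most $\nu$. Let $0<a\le1$, $w>0$ and integers $B\ge1$, $D\ge4$ satisfy*

$$BDw\le1/2,\qquad na^2w^{2\kappa}\lesssim\ln D.$$

*Divide $[1/4,1/4+BDw]$ into $B$ blocks, each consisting of $D$ cells of length $w$. Consider the densities*

$$\bar f+caw^d\sum_{b=1}^B\xi\Big(\frac{\cdot-x_b}w\Big),$$

*where $x_b$ is the left end of an arbitrary cell of block $b$. If $c$ is a small constant, every estimator has maximal risk $\gtrsim Ba^pw$ over this family.*

*Proof* Choose the $x_b$ independently and uniformly, and condition on all but one of them. The $D$ remaining derivatives are at mutual distance $\gtrsim aw^{1/p}$ in $L^p$ of that block. By Lemma 2.4 and scaling, the Kullback–Leibler divergences between the sample laws are $\lesssim c^2na^2w^{2\kappa}$. For small $c$, they are at most $\frac14\ln D$.

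By Fano's inequality [24], any rule misidentifies the cell with probability at least $1-\frac14-\frac{\ln2}{\ln D}\ge\frac14$. The expected loss on the block is therefore $\gtrsim a^pw$. Summing over the blocks finishes the proof. □

In the direct model, Lemmas 2.4 and 2.5 hold for any smooth $\bar f$ that is positive on $[1/4,3/4]$ and satisfies $|\bar f|,|\bar f^{(d)}|\le M/2$. Indeed, the divergence is then $\int V^2/f_0\lesssim\|V\|_2^2$.

The last proposition shows that the exponent in Proposition 2.1 is sharp.

**Proposition 2.2** *Let $N=k+k'-1\ge1$ and $0<s'\le s\le t$. For all small $h$, there are $f_0\in\mathcal F_k(s)$ and $f_1\in\mathcal F_{k'}(s')$ as in Lemma 2.4 such that*

$$\|g_1-g_0\|_{L^p[0,1]}\gtrsim h^{\sigma_N(s')},\qquad\|f_1-f_0\|_{-\beta}^2\lesssim h^{2s'+2\kappa}.$$

*If $\kappa\in\mathbb N$, the second bound has an extra factor $\ln(1/h)$. If $N=1$ and $s'\le1$, then moreover $|g_1-g_0|\gtrsim1$ on a subinterval of $[0,1)$ of length $h^{s'+1}$.*

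*Proof* *Step 1: scales.* Take a sequence attaining $\sigma_N(s')$. Let $L$ be the first index with $\mu_L\ge\kappa$, or $L:=N$ if there is none. The factors in (1.3) with $i>L$ equal $1$, and $m_N=m_L$. Define $w_L,\dots,w_1$ by

$$w_L^{j_L+m_L}=h^{s'+m_L},\qquad w_i^{j_i+m_i}=w_{i+1}^{j_{i+1}+m_i}\quad(1\le i<L).$$

Then $w_1\le\dots\le w_L=o(h)$ and $w_1^{j_1+1/p}=h^{\sigma_N(s')}$. Put

$$A(y):=w_1^{j_1}\prod_{i=1}^L(1\vee y/w_i)^{-(j_i+1)}.$$

One has $A(w_i)=w_i^{j_i}$. On $(0,h]$, the function $A(y)y^\kappa$ is largest at $w_L$ if $\mu_L\ge\kappa$, and at $h$ otherwise. Consequently,

$$A(y)y^\kappa\le h^{s'+\kappa}\quad(0<y\le h),\qquad A(w_1)\ge A(w_L)=h^{s'}(h/w_L)^{m_L}. \tag{2.7}$$

*Step 2: a piecewise polynomial with vanishing moments.* Let $b_0:=0$, $b_i:=w_1+\dots+w_i$ and $J_i:=(b_{i-1},b_i)$. Consider the functions that are polynomials of degree at most $j_i$ on each $J_i$ and vanish elsewhere. They form a space of dimension $\mu_L$. Choose a non-zero $u$ in it that is orthogonal to all polynomials of degree at most $\mu_L-2$. We claim that

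$$\|u\|_{J_i}\lesssim\|u\|_{J_1}\,A(w_i)/A(w_1). \tag{2.8}$$

Only $i\ge2$ needs proof. Choose a polynomial $Q$ with $Qu\ge0$ on $(b_1,b_L)$. This requires at most $j_l$ zeros inside $J_l$ for $2\le l\le L$, and at most one zero at each of $b_2,\dots,b_{L-1}$. Add zeros at the origin until the degree is exactly $\mu_L-2$. For $l<L$, at most $\mu_L-\mu_l-1$ zeros exceed $b_l$, so at least $\mu_l-1$ lie in $[0,b_l]$.

For every real $z$, the ratio $\|\cdot-z\|_{J_i}/\|\cdot-z\|_{J_1}$ is $\gtrsim1$. If $z\in[0,b_l]$, it is $\gtrsim w_i/w_l$. Lemma 2.2(i) therefore gives

$$\frac{\|Q\|_{J_i}}{\|Q\|_{J_1}}\gtrsim\Big(\frac{w_i}{w_1}\Big)^{j_1}\prod_{l=2}^{i-1}\Big(\frac{w_i}{w_l}\Big)^{j_l+1}=\frac{w_1A(w_1)}{w_iA(w_i)}.$$

On the other hand, orthogonality gives

$$w_i\|Q\|_{J_i}\|u\|_{J_i}\lesssim\int_{b_1}^{b_L}Qu=-\int_{J_1}Qu\le w_1\|Q\|_{J_1}\|u\|_{J_1}.$$

These two bounds prove (2.8). In particular, $u$ is not identically zero on $J_1$. Normalize it so that $\|u\|_{J_1}=A(w_1)$. Then $\|u\|_{J_i}\lesssim w_i^{j_i}$, and by Lemma 2.2(i) the polynomial pieces of $u$ have coefficients bounded uniformly in $h$.

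*Step 3: Fourier estimates.* With $y=1/|\omega|$, we have

$$|u^{ft}(\omega)|\lesssim yA(y). \tag{2.9}$$

For $y<w_1$, this holds because $u$ has total variation $\lesssim A(w_1)$. Now let $w_i\le y<w_{i+1}$, where $w_{L+1}:=\infty$. Subtract from $e^{-i\omega x}$ its Taylor polynomial of degree $\mu_i-2$, or nothing if $\mu_i=1$. This gives

$$|u^{ft}(\omega)|\le\int|u(x)|\,|x/y|^{\mu_i-1}dx\lesssim y^{1-\mu_i}\sum_lA(w_l)w_l^{\mu_i}\lesssim yA(y),$$

since $A(x)x^{\mu_i}$ is largest at $x=y$.

Fix $\zeta\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,\nu$, and put $\zeta_h:=h^{-1}\zeta(\cdot/h)$. The function $u-u*\zeta_h$ is orthogonal to polynomials of degree at most $\nu$. It therefore equals $V^{(d)}$ for a uniformly bounded $V$ supported in $[-h,(L+1)h]$, with $\int V=0$. By (2.9),

$$\|V\|_{-\beta}^2\lesssim\int_0^\infty A(y)^2y^{2\kappa}(1\wedge h/y)^{2\nu}\,\frac{dy}y.$$

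The range $y>h$ contributes $O(h^{2s'+2\kappa})$, since $A(y)\le h^{s'}$ there. On $(0,h]$, the function $A(y)y^\kappa$ obeys (2.7) and is piecewise a power, with exponents $\kappa,\kappa-\mu_1,\dots,\kappa-\mu_L$. Each non-zero exponent contributes $O(h^{2s'+2\kappa})$. A zero exponent is possible only if $\kappa\in\mathbb N$, and it costs a factor $O(\ln(1/h))$.

The function $yA(y)$ is non-increasing for $y\ge w_1$. Hence (2.7) and (2.9) give $|u^{ft}(\omega)|\lesssim h^{s'+1}(1+|h\omega|)^{\kappa-1}$. By Fourier inversion,

$$\|(u*\zeta_h)^{(l)}\|_\infty\lesssim h^{s'-l}\qquad(0\le l\le t).$$

Thus $\|u*\zeta_h\|_{C^{s'}(\mathbb R)}\lesssim1$. Moreover, $h^{s'}=o(A(w_1))$ by (2.7), so

$$\|V^{(d)}\|_{L^p(J_1)}\gtrsim w_1^{j_1+1/p}=h^{\sigma_N(s')}.$$

*Step 4: sharing the knots.* Write $u=\sum_{i=0}^LP_i1_{(b_i,\infty)}$ almost everywhere, with polynomials $P_i$ having bounded coefficients. Since $L+1\le k+k'$, we can split this sum as $u_0+u_1$, with at most $k$ terms in $u_0$ and at most $k'$ in $u_1$.

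Let $U_0$ be the $(d+1)$-fold primitive of $u_0$ that vanishes on $(-\infty,0]$. Fix $\chi\in C_c^\infty(-1/4,1/4)$ equal to $1$ on $[-1/8,1/8]$. For a small constant $c$, set

$$f_0:=\bar f-c(\chi U_0)'(\cdot-\tfrac12),\qquad f_1:=f_0+cV(\cdot-\tfrac12).$$

Both are densities and are at least $\bar f/2$. On $[3/8,5/8]$, the functions $g_0-\bar f^{(d)}$ and $g_1-\bar f^{(d)}$ are translates of $-cu_0$ and $c(u_1-u*\zeta_h)$. Outside $[7/16,9/16]$ they are smooth, with derivatives of size $O(c)$ up to order $t$. Hence $f_0\in\mathcal F_k(s)$ and $f_1\in\mathcal F_{k'}(s')$, and Step 3 gives the two bounds.

If $N=1$ and $s'\le1$, then $j_1=0$, $w_1=h^{s'+1}$ and $|u|=1$ on $J_1$. This gives the last assertion. □

## 3 Proofs of Theorems 1.1–1.5

The estimators in our upper bounds are bounded by $M$. The complement of $\Omega_n$ thus contributes $O(n^{-p})$ to each risk, which is negligible. In those bounds we therefore work on $\Omega_n$.

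**Proof of Theorem 1.1.** Clearly (c) implies (a).

*(a) implies (b).* Let $s'\le s$ and $N=k+k'-1$. Apply Lemma 2.5 with $D=4$, $w=n^{-1/(2s'+2\kappa)}$, $a=w^{s'}$ and $B=\lfloor1/(8w)\rfloor$. For small $c$, the family lies in $\mathcal F_0(s')$. Hence every estimator satisfies

$$\mathcal R_n(\hat g,\mathcal F_0(s'))\gtrsim n^{-ps'/(2s'+2\kappa)}. \tag{3.1}$$

If $N\ge1$, use Proposition 2.2 with $h^{2s'+2\kappa}$ a small multiple of $1/n_*$, and then Lemma 2.4 with $z=1$. Together with (3.1), this gives, for every $N\ge-1$,

$$\mathcal R_n(\hat g,\mathcal F_k(s))+\mathcal R_n(\hat g,\mathcal F_{k'}(s'))\gtrsim n_*^{-p\theta_N(s')}.$$

So (a) implies (b), and the lower bound in Remark 1.1 follows.

The same pair of densities proves the last claim of Remark 1.4. There $\kappa=3/2$, $k=k'=1$ and $\sigma_1(s')=(s'+1)/2$. Take $h^{2s'+3}=c\ln n/n$, so that $z\lesssim c\ln n$. The assumed rate on $\mathcal F_1(s)$ gives $e^zR_0/\delta^2\to0$ for small $c$. Then (2.6) yields $R_1\gtrsim h^{s'+1}$.

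*(b) implies (c).* We first show that, for $f_0\in\mathcal F_k(s)$ and $f_1\in\mathcal F_{k'}(s')$,

$$\|g_1-g_0\|_{*,[-1,2]}\le2\lambda\varepsilon\quad\Longrightarrow\quad\int_0^1|g_1-g_0|^p\lesssim\varepsilon^{2p\theta_{k+k'-1}(s\wedge s')}, \tag{3.2}$$

uniformly in the indices.

Let $s'\le s$, and choose a dyadic $h$ with $h^{s'+\kappa}\sim\varepsilon$. For large $n$, one has $3h\le\Delta\wedge1$, uniformly in $s'\le t$. Let $I\subset[0,1)$ be a dyadic interval of length $h$. Then $3I$ contains at most $k+k'$ break points of the two functions.

Between these points, replace $g_1-g_0$ by a Taylor polynomial of degree $[s']$, and call the result $u$. The error is $O(h^{s'})$, so $\|u\|_{*,3I}\lesssim h^{s'+\kappa}$ by (1.2). Proposition 2.1 gives

$$\int_I|g_1-g_0|^p\lesssim h^{p\sigma_{k+k'-1}(s')}.$$

If $3I$ has no break point, it gives the bound $h^{s'p+1}$. Only $O(1)$ of the $1/h$ windows contain a break point. Summing over $I$ proves (3.2).

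Let $\hat\Gamma$ be the set of indices in $\Gamma$ whose class contains a density $f_1$ with $\|\tilde g-f_1^{(d)}\|_{*,[-1,2]}\le\lambda\varepsilon$. Choose $(\hat k,\hat s)\in\hat\Gamma$ such that

$$\rho(\hat k,\hat s)\ge\sup_{\hat\Gamma}\rho-1/\ln n.$$

The supremum is finite, since (b) forces $\rho<1/2$. Let $\hat g$ be a corresponding $f_1^{(d)}$, and put $\hat g:=0$ if $\hat\Gamma$ is empty.

Suppose that $f\in\mathcal F_k(s)$ with $(k,s)\in\Gamma$. On $\Omega_n$, one has $(k,s)\in\hat\Gamma$. By (b),

$$\theta_{k+\hat k-1}(s\wedge\hat s)\ge\rho(k,s)-1/\ln n.$$

Since $\varepsilon^{-2/\ln n}$ is bounded, (3.2) gives (c). □

**Proof of Theorem 1.2.** Truncation to $[-M,M]$ does not increase the error. We also use the following observation.

Let $I$ be a dyadic interval whose level is in $\mathcal H$, and let $W=3I$. Suppose that a piecewise polynomial $S^*$, of degree at most $t$ and with at most one knot, satisfies $\|g-S^*\|_{*,W}\le\varepsilon$. Then $W$ is accepted on $\Omega_n$. All points of $I$ therefore select the same window, and this window contains $W$. Its fit $S$ satisfies

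$$\|S-S^*\|_{*,W}\le(2\lambda+2)\varepsilon. \tag{3.3}$$

(i) Fix $x$ and $j$. Let $j'\ge j$ be the smallest level with $\tau_n(j')>3^\kappa B_j^*(x)$. Then $\tau_n(j')\lesssim B_j^*(x)+\tau_n(j)$. If $j'\notin\mathcal H$, the error is at most $2M\le2M\tau_n(j')$.

Otherwise, with $W=W_{j'}(x)$, choose a polynomial $P$ such that

$$|g(x)-P(x)|+2^{j'}\int_W|g-P|\le3^{-\kappa}\tau_n(j').$$

By (1.2), $\|g-P\|_{*,W}\le\varepsilon$, so (3.3) holds with $S^*=P$. The function $S-P$ has at most one knot. Its piece containing $x$ therefore reaches an end of $W$, and has length at least $2^{-j'}$. Lemma 2.2(ii) gives $|S(x)-P(x)|\lesssim\tau_n(j')$, which proves (i).

(ii) Taylor's formula gives $B_j^*(x)\lesssim2^{-js}$ for large $j$. Apply (i) with $2^{-j(s+\kappa)}\sim\varepsilon$.

(iii) The case $k=0$ follows from (ii). For $k\ge2$, let $h^{s+\kappa}=\varepsilon$. Apply (i) with the smallest $j$ such that $2^{-j}\le h\wedge\frac13\operatorname{dist}(x,\Xi)$. This gives

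$$|\hat g_n(x)-g(x)|\lesssim h^s+\big(1\wedge\varepsilon\operatorname{dist}(x,\Xi)^{-\kappa}\big).$$

Since $p\kappa>1$, the integral of the $p$th power is $\lesssim h^{sp}+\varepsilon^{1/\kappa}$, as required.

It remains to treat $k=1$. Choose a dyadic $h$ with $h^{s+\kappa}\sim c\varepsilon$, where $c$ is a small constant. Its level lies in $\mathcal H$ for large $n$. Let $I$ be a dyadic interval of length $h$, and let $S^*$ be a piecewise Taylor polynomial of $g$ of degree $[s]$ on $W=3I$. Then $S^*$ has at most one knot and $|g-S^*|\lesssim h^s$. By (1.2) and the choice of $c$, (3.3) applies to $u:=S-S^*$.

If every piece of $u$ meeting $I$ has length at least $h/2$, then $|u|\lesssim h^s$ on $I$ by Lemma 2.2(ii). This is always the case when $W$ contains no break point of $g$.

Otherwise, $u$ has a middle piece $J$ that meets $I$ and has length below $h/2$. It lies between the knot of $S$ and the knot of $S^*$. Both outer pieces have length at least $h/2$. Denote the left and right polynomials of the two functions by $S_\pm$ and $S^*_\pm$. Lemma 2.2, applied on the outer pieces, gives $\|S_\pm-S^*_\pm\|_W\lesssim h^s$. Consequently,

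$$u=u_0+O(h^s)\ \text{ on }W,\qquad u_0:=\pm(S_+^*-S_-^*)1_J.$$

The polynomial $S_+^*-S_-^*$ has bounded derivatives on $W$, and $\|u_0\|_{*,W}\lesssim h^{s+\kappa}$ by (1.2). Proposition 2.1 with $N=1$ gives $\int_I|u|^p\lesssim h^{p\sigma_1(s)}$.

This second case occurs for $O(1)$ intervals. The total loss is therefore $\lesssim h^{sp}+h^{p\sigma_1(s)}$. □

**Proof of Theorem 1.3.** (i) Here $\kappa\le3$. For $k\ge2$, one has $2k-1\ge\kappa$, so $\theta_{2k-1}=\theta_\infty$ by Lemma 2.1. The claim follows from Theorem 1.2(iii) and Remark 1.1.

(ii) Here $\kappa>3$. Let $\gamma$ be the value of $\sigma_3(s)/(2s+2\kappa)$ at $p=1$. Lemma 2.1 gives $\gamma>1/(2\kappa)$. Choose $s'<s\wedge1$ so small that

$$a:=\frac{s'+1}{2s'+2\kappa}<\gamma.$$

By (1.3), $p\sigma_3(s)$ is non-decreasing in $p$. For $p>1+1/s'$, it follows that

$$p\theta_3(s)\ge\frac{ps}{2s+2\kappa}\wedge\gamma>a,\qquad p\theta_{-1}(s')=\frac{ps'}{2s'+2\kappa}>a,\qquad p\theta_1(s')=a.$$

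The minimax exponents at $(2,s)$ and $(0,s')$ therefore violate condition (b) of Theorem 1.1.

(iii) Let $s'\le s\wedge1$. Use Proposition 2.2 for the classes $\mathcal F_2(s)$ and $\mathcal F_0(s')$, with $h^{2s'+2\kappa}$ a small multiple of $1/n_*$. Lemma 2.4 gives

$$E_0|\hat g(x)-g_0(x)|^p+E_1|\hat g(x)-g_1(x)|^p\gtrsim1$$

on an interval of length $h^{s'+1}$. By assumption, the second term tends to zero uniformly. Integrating the first, we obtain

$$\mathcal R_n(\hat g,\mathcal F_2(s))\gtrsim n_*^{-(s'+1)/(2s'+2\kappa)}.$$

Since $s'$ can be arbitrarily small, this and (3.1) at smoothness $s$ prove the claim. □

**Proof of Theorem 1.4.** With $\chi$ as in the proof of Proposition 2.2, start from

$$f=\bar f+c(\chi\,x_+^{d+1})'(\cdot-\tfrac12).$$

For small $c$, this density lies in every $\mathcal F_1(s)$, $s\le t$, with norms at most $3M/4$. Its derivative $g$ jumps at $1/2$.

Let $\Pi(x,y):=\sum_l\varphi(x-l)\varphi(y-l)$. Then $E\hat g_j^{\rm lin}=P_jg$, where $P_j$ has kernel $2^j\Pi(2^jx,2^jy)$. For $j\ge1$,

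$$P_jg(\tfrac12)=\int\Pi(0,y)\,g(\tfrac12+2^{-j}y)\,dy.$$

This converges as $j\to\infty$. The limit differs from at least one of the two one-sided limits of $g$. We take it to be the right one, the other case being symmetric. Put $\Lambda_j(g):=P_jg(\frac12)-g(\frac12+)$. Then $\inf_{j>\bar j}|\Lambda_j(g)|>0$ for some $\bar j$.

To deal with the first levels, choose $v\in C_c^\infty(0,1)$ with $\int v=0$ and $v^{(d)}(\frac12)=1$. By concentrating $v$ near $1/2$, make $\|v^{(d)}\|_1$ so small that $\Lambda_j(v^{(d)})\ne0$ for $j\le\bar j$. Since $\sup_j|\Lambda_j(v^{(d)})|<\infty$, adding a sufficiently small non-zero multiple of $v$ to $f$ gives $\inf_{j\ge0}|\Lambda_j(g)|>0$. The density stays in the same classes.

Now $\|(P_jg)'\|_\infty\lesssim2^j$, and $g$ is Lipschitz to the right of $1/2$. Hence there are $c_1,c_2>0$ such that

$$\min_{j\in\mathcal H}|P_jg(x)-g(x)|\ge c_1\qquad(0<x-\tfrac12<c_22^{-j^*}).$$

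Also $\operatorname{Var}\hat g_j^{\rm lin}(x)\lesssim2^{j(2d+1)}/n$ by [6, Lemma 2.2]. Therefore

$$E\max_{j\in\mathcal H}|\hat g_j^{\rm lin}(x)-P_jg(x)|\lesssim n^{-1/2}\sum_{j\le j^*}2^{j\kappa}\lesssim(\ln n)^{-1/2}.$$

At each such $x$, the error is thus at least $c_1/2$ for all $j\in\mathcal H$, with probability at least $1/2$. The theorem follows, because $2^{-j^*}\sim(\ln n/n)^{1/(2d+1)}$. □

**Proof of Theorem 1.5.** *Upper bound.* By (B3) and (B1) with $m=t+1$, write $g=v_0+v_1$. Taking for $P$ the Taylor polynomial of $v_1$ at $x$, we get

$$B_j(x)\lesssim|v_0(x)|+2^j\int_{W_j(x)}\big(|v_0|+2^{-j(t+1)}|v_1^{(t+1)}|\big).$$

Thus $\|B_j\|_{L^r[0,1]}\lesssim2^{-js}$. Summing over levels gives the same bound for $B_j^*$. If $r=\infty$, Theorem 1.2(i) already gives the result.

Let $r<\infty$. By Theorem 1.2(i) and Chebyshev's inequality, the set where the error exceeds $C\tau_n(j)$ has measure $\lesssim1\wedge(2^{-js}/\tau_n(j))^r$. The error is also at most $2M\lesssim\tau_n(j^*)$. Hence

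$$\int_0^1|\hat g_n-g|^p\lesssim\sum_{j\in\mathcal H}\tau_n(j)^p\Big\{1\wedge\Big(\frac{2^{-js}}{\tau_n(j)}\Big)^r\Big\}.$$

With $h^{s+\kappa}=\varepsilon$, the terms with $2^{-j}\ge h$ sum to $O(h^{sp})$. The others form a geometric progression with ratio $2^{\kappa(p-p_c)}$. Their sum is $O(h^{sp})$ if $p<p_c$, and $O(h^{sp}\ln n)$ if $p=p_c$. If $p>p_c$, it is of the order of the last term, $2^{-j^*sr}\sim\varepsilon^{sr/\kappa}$.

Suppose now that $p>p_c$ and $s>1/r$, and let $h_1^{s-1/r+\kappa}=\varepsilon$. By (B3) and Theorem 1.2(i), the error is $O(h_1^{s-1/r})$ almost everywhere. The sum may therefore be stopped at $2^{-j}\sim h_1$. Its last term is then of order $h_1^{(s-1/r)p+1}$, which is the stated rate.

*Lower bound.* Take a smooth density $\bar f$ supported in $[0,1]$ and positive on $[1/4,3/4]$. For large $M$, its norms are at most $M/2$. By (B2), the perturbations in Lemma 2.5 have $B^{s+d}_{r,q}$-norm

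$$\lesssim caw^{-s}(Bw)^{1/r}.$$

For small $c$, the family used in (3.1), with $s'=s$, therefore lies in $\mathcal B$. This proves the bound for $p\le p_c$.

For $p>p_c$ and $s\le1/r$, choose

$$a=1,\qquad w=(\ln n/n)^{1/(2\kappa)},\qquad B=\lceil w^{sr-1}\rceil,\qquad D=\lfloor w^{-sr}/4\rfloor.$$

Then $Bw\sim w^{sr}$, $BDw\le1/2$ and $nw^{2\kappa}=\ln n\sim\ln D$. For small $c$, the family again lies in $\mathcal B$. Lemma 2.5 gives

$$\inf_{\hat g}\mathcal R_n(\hat g,\mathcal B)\gtrsim Bw\sim(\ln n/n)^{sr/(2\kappa)}.\qquad\square$$
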